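# A short proof of the finite sample error bound for D-learning

Claude

*Autonomous unpublished manuscript*

**Abstract:** D-learning estimates an optimal individual treatment rule (ITR) by regressing a signed outcome on the covariates. Its main finite sample guarantee, due to Qi and Liu, is an oracle inequality for the LASSO under heteroscedastic errors with only two moments. We give a short proof that imports no maximal inequality or LASSO lemma. One scalar inequality controls the noise, and completing a square gives the oracle bound. The proof improves the constants and removes an assumption on the estimator. It also leads to a value reduction bound of the exact order, which shows that the published rate needs a restriction on the dimension.

**Keywords and phrases:** Precision medicine, LASSO, oracle inequality, margin condition.

## 1. Introduction

Patients with the same disease often respond differently to a treatment. Precision medicine therefore looks for a rule that assigns treatments according to baseline covariates. Such an ITR is judged by its value, the mean outcome in a population that follows it.

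Model-based methods such as $l_1$-PLS ([12]) obtain a rule from a fitted outcome model. Classification-based methods such as outcome weighted learning ([16]) minimize a weighted classification loss. Qi and Liu [11] proposed D-learning, which estimates the treatment contrast itself by least squares. Its linear version is close to the modified covariate method of [14].

The central finite sample result of [11] is Theorem 2 there, a joint bound on the prediction and coefficient errors of linear D-learning. Their Theorem 1 relates value to prediction error in the manner of [12], and their Theorem 3 is presented as a consequence of these two. The difficulty in Theorem 2 is that the main effect becomes part of the regression error. The errors then have unequal variances, and no exponential moments are assumed.

In this paper, we prove that theorem in a stronger form by a simpler argument. We avoid Nemirovski's inequality, along with the symmetrization, truncation or norm smoothness estimates used to prove it. We also never need to show that the estimation error lies in a cone. For completeness we treat the two value bounds as well, and we number Theorems 1–3 as in [11].

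Section 2 sets up the problem and reviews earlier proofs. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the appendix.

## 2. Direct learning for individual treatment rules

We observe independent triplets $(\mathbf X_i,A_i,R_i)$, $i=1,\dots,n$, consisting of covariates in $\mathcal X\subseteq\mathbb R^p$, one of $K\ge2$ treatments, and an integrable outcome. Let $\mu_k(\mathbf X)=\mathbf E[R\mid\mathbf X,A=k]$. The value of a rule $d$ and the effect measure of treatment $k$ are

$$V(d)=\mathbf E[\mu_{d(\mathbf X)}(\mathbf X)],\qquad f_k=K\mu_k-\sum_{j=1}^K\mu_j .$$

An optimal rule is $d_0\in\operatorname{argmax}_kf_k$, and estimates $\hat f_k$ give the rule $\hat d_n\in\operatorname{argmax}_k\hat f_k$. Expectations over a new patient $\mathbf X$ are taken with the training data fixed.

### 2.1. D-learning for linear decision rules

As in the linear theory of [11], let $A=\pm1$, each with probability $1/2$ given $\mathbf X$. With $Y=2RA$, the decision function is

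$$f_0(\mathbf X)=\mu_1(\mathbf X)-\mu_{-1}(\mathbf X)=\mathbf E[Y\mid\mathbf X],$$

and the two effect measures are $\pm f_0$.

Write $\mathbb X=(X_{ij})$ for the $n\times p$ design matrix. Let $\boldsymbol y$, $\boldsymbol f_0$ and $\boldsymbol\epsilon$ have entries $Y_i$, $f_0(\mathbf X_i)$ and $\epsilon_i=Y_i-f_0(\mathbf X_i)$, so that $\mathbf E[\epsilon_i\mid\mathbf X_i]=0$. On $\mathbb R^n$ we use the inner product $\langle\boldsymbol u,\boldsymbol v\rangle_n=\boldsymbol u^T\boldsymbol v/n$ and its norm $\|\cdot\|_n$. Linear D-learning takes

$$\hat{\boldsymbol\beta}\in\operatorname*{argmin}_{\boldsymbol\beta\in\mathbb R^p}\ \|\boldsymbol y-\mathbb X\boldsymbol\beta\|_n^2+\lambda\|\boldsymbol\beta\|_1,\qquad \hat d_n(\mathbf X)=\operatorname{sign}(\mathbf X^T\hat{\boldsymbol\beta}).\tag{2.1}$$

This criterion is (2.9) of [11] divided by two. As in the proofs there, an intercept is treated like any other coordinate.

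### 2.2. Previous related proofs

The known arguments have a stochastic part and a deterministic part.

For the stochastic part, [11] bounds $\|\mathbb X^T\boldsymbol\epsilon\|_\infty$ by citing Nemirovski's moment inequality. Three proofs of inequalities of this type are given in [7]. The first rests on a second order estimate for squared $l_r$ norms. The second uses symmetrization and Hoeffding's bound, and the third uses truncation and Bernstein's bound. Each ends by tuning an auxiliary parameter.

The theorem needs only a first moment, and we obtain one by subtracting the squares of the summands in the exponent. This device comes from the theory of self-normalized sums; see [3, Lemma 2.1] and [6]. We use a cruder form that can be checked in one line, followed by the usual step of bounding a maximum of exponentials by their sum.

For the deterministic part, [11] follows [4, Chapter 6]. An extra assumption places the estimation error in a cone on which the compatibility condition applies. A shorter approach starts from the first order condition. It originates in [9] and is presented in [2] and [15]. We adopt it, with compatibility written as an inequality valid for all vectors, as in [13] and [5, equation (10)].

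These devices are not ours. Our contribution is their combination into a short self-contained proof, together with the identity (5.5), which gives the coefficients required in [11] without the extra assumption.

## 3. Theoretical properties of D-learning

### 3.1. Value reduction and prediction error

The value bounds use the generalized margin condition of [11].

**Assumption (gMC).** There are $C,\alpha>0$ such that $P(|f_i(\mathbf X)-f_j(\mathbf X)|\le2\tau)\le C\tau^\alpha$ for all $\tau>0$ and $i\ne j$.

In the setting of Section 2.1, this reads $P(|f_0(\mathbf X)|\le\tau)\le C\tau^\alpha$.

**Theorem 1.** *Let $e_k=\hat f_k(\mathbf X)-f_k(\mathbf X)$. Then*

$$V(d_0)-V(\hat d_n)\le\frac1K\sum_{k=1}^K(\mathbf Ee_k^2)^{1/2}.\tag{3.1}$$

*Under the gMC, also*

$$V(d_0)-V(\hat d_n)\le\Big((K-1)C+\frac1K\Big)\Big(\sum_{k=1}^K\mathbf Ee_k^2\Big)^{\frac{1+\alpha}{2+\alpha}}.\tag{3.2}$$

**Remark 1.** This is Theorem 1 of [11], with $1/K$ in place of $(K-1)/K$ in (3.1). The proof is a condensed form of the threshold argument of [1] and [12, Theorem 3.1], and we claim no new idea for it. A recent variant appears in [8]. The results below do not use Theorem 1.

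### 3.2. Error bounds under linear decision rules

We now work in the setting of Section 2.1. Let $\boldsymbol h_S$ denote the vector $\boldsymbol h$ with its coordinates outside $S$ set to zero. A set $S\subseteq\{1,\dots,p\}$ is *compatible*, with constant $\phi(S)>0$, if

$$\|\boldsymbol h_S\|_1\le\frac{\sqrt{|S|}}{\phi(S)}\|\mathbb X\boldsymbol h\|_n\quad\text{whenever}\quad\|\boldsymbol h_{S^c}\|_1\le3\|\boldsymbol h_S\|_1.\tag{3.3}$$

We keep the first four assumptions of [11] and name their constants.

(i) $R_i=m(\mathbf X_i)+A_i\delta(\mathbf X_i)+W_i$, where $f_0=2\delta$ and $\mathbf EW_i^2\le\sigma^2$. Thus $\epsilon_i=2A_i(m(\mathbf X_i)+W_i)$.

(ii) $m(\mathbf X)=\mathbf X^T\boldsymbol\gamma_0$ with $\|\boldsymbol\gamma_0\|_2^2\le c_0\log(2p)$.

(iii) $\|\boldsymbol x\|_\infty\le a$ for all $\boldsymbol x\in\mathcal X$.

(iv) $\|\mathbb X\boldsymbol\gamma\|_n^2\le\rho\|\boldsymbol\gamma\|_2^2$ for all $\boldsymbol\gamma$.

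The design may be fixed, or random with (iv) holding almost surely. Our main result is the following.

**Theorem 2.** *Assume (i)–(iv). For $t>0$, set*

$$\lambda=16\sqrt2\,t^2\,\frac{\log(2p)}{\sqrt n},\qquad C_1=1+16a^2(\rho c_0+2\sigma^2).\tag{3.4}$$

*With probability at least $1-C_1/t^2$, simultaneously for every $\boldsymbol\beta$ whose support $S$ is compatible,*

$$4\|\mathbb X\hat{\boldsymbol\beta}-\boldsymbol f_0\|_n^2+3\lambda\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|_1\le6\|\mathbb X\boldsymbol\beta-\boldsymbol f_0\|_n^2+\frac{9\lambda^2|S|}{\phi^2(S)}.\tag{3.5}$$

**Remark 2.** Theorem 2 of [11] concerns the oracle $\boldsymbol\beta^*$, which minimizes $\|\mathbb X\boldsymbol\beta-\boldsymbol f_0\|_n^2+4\lambda^2|S|/\phi^2(S)$ over vectors with compatible support. Let $S_*$ be its support, $s_*=|S_*|$ and $\phi_*=\phi(S_*)$. For the same $\lambda$, and with a probability bound of the same form, that theorem asserts

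$$2\|\mathbb X\hat{\boldsymbol\beta}-\boldsymbol f_0\|_n^2+3\lambda\|\hat{\boldsymbol\beta}-\boldsymbol\beta^*\|_1\le6\|\mathbb X\boldsymbol\beta^*-\boldsymbol f_0\|_n^2+\frac{24\lambda^2s_*}{\phi_*^2}.$$

Taking $\boldsymbol\beta=\boldsymbol\beta^*$ in (3.5) gives this inequality, with $2$ raised to $4$ and $24$ lowered to $9$. The original also requires its assumption (vii),

$$\|\mathbb X\boldsymbol\beta^*-\boldsymbol f_0\|_n^2\le\lambda\|(\hat{\boldsymbol\beta}-\boldsymbol\beta^*)_{S_*}\|_1 .$$

This is a condition on the random estimator itself, and we do not need it.

Next suppose that the decision function is linear. As in Remark 2 of [11], we then take $\boldsymbol\beta^*$ to be its coefficient vector.

**Theorem 3.** *Assume (i)–(iv), (3.4) and the gMC. Let $f_0(\mathbf X)=\mathbf X^T\boldsymbol\beta^*$, where $\boldsymbol\beta^*$ has compatible support. With probability at least $1-C_1/t^2$,*

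$$V(d_0)-V(\hat d_n)\le C\Big(\frac{3a\lambda s_*}{\phi_*^2}\Big)^{1+\alpha}=C_2\Big(\frac{\log(2p)}{\sqrt n}\Big)^{1+\alpha},\tag{3.6}$$

*where $C_2=C(48\sqrt2\,at^2s_*/\phi_*^2)^{1+\alpha}$.*

The order of (3.6) cannot be improved for this estimator.

**Proposition 1.** *Fix $\alpha,t>0$. Let $p=p_n\to\infty$ with $\log(2p)=o(\sqrt n)$, and take $\lambda$ from (3.4). There is a sequence of models with linear $f_0$ that satisfy (i)–(iv) and the gMC with constants independent of $n$, and in which the following holds with probability tending to one. The oracle equals the true coefficient vector, its support is compatible with $s_*=2$ and $\phi_*^2=1/2$, assumption (vii) holds, and*

$$V(d_0)-V(\hat d_n)\ge(\lambda/8)^{1+\alpha}.$$

**Remark 3.** Write $L=\log(2p)$. Theorem 3 of [11] states the rate $(L/n)^{(1+\alpha)/(2+\alpha)}$. The ratio of the rate in (3.6) to that rate is

$$\big(L^{1+\alpha}/n^{\alpha/2}\big)^{\frac{1+\alpha}{2+\alpha}}.$$

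Thus (3.6) implies the published rate when $L\le n^{\alpha/(2+2\alpha)}$, and it is strictly faster when $p$ grows at most polynomially in $n$. The factor $a$ in $C_2$, absent in [11], may be replaced by $t$: after increasing $C_1$ to at least $a^2$, the assertion is empty unless $a\le t$.

When $n^{\alpha/(2+2\alpha)}\ll L\ll\sqrt n$, Proposition 1 shows that the published rate is false. For example, with $\alpha=1$ and $L\asymp n^{1/3}$, the value reduction can be of order $n^{-1/3}$, whereas the stated bound is of order $n^{-4/9}$. The discrepancy arises because $\lambda^2$ has order $L^2/n$ rather than $L/n$.

## 4. Discussion

Two observations make the proof of Theorem 2 short. The tuning parameter contains the factor $t^2$, so a first moment bound on the noise already gives failure probability $C_1/t^2$. Also, the first order condition produces exactly the combination $3\|\boldsymbol h_S\|_1-\|\boldsymbol h_{S^c}\|_1$ that compatibility controls, so the position of the error relative to the cone is irrelevant.

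The value bound is simplified by using the coefficient error in (3.5). That error controls the fitted function on all of $\mathcal X$, so no comparison of empirical and population prediction errors is required. We have not revisited the separate results of [11] on kernel rules.

## 5. Appendix

### Proof of Theorem 1

Let $i=d_0(\mathbf X)$, $j=\hat d_n(\mathbf X)$ and $G=f_i(\mathbf X)-f_j(\mathbf X)$, so that $V(d_0)-V(\hat d_n)=\mathbf EG/K$. Since $\hat f_j(\mathbf X)\ge\hat f_i(\mathbf X)$, we have $0\le G\le e_j-e_i$. Hence $G\le\sum_k|e_k|$, which gives (3.1), and $G^2\le2\sum_ke_k^2$.

Put $\Delta=\sum_k\mathbf Ee_k^2$. We may assume $0<\Delta<\infty$. Take expectations in $G\le2\tau\,\mathbb I(0<G\le2\tau)+G^2/(2\tau)$ and apply the gMC to the $K(K-1)/2$ pairs of treatments. This gives

$$\mathbf EG\le K(K-1)C\tau^{1+\alpha}+\Delta/\tau .$$

The choice $\tau=\Delta^{1/(2+\alpha)}$ proves (3.2). □

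### Proof of Theorem 2

*The noise.* For every real $x$,

$$e^{x-x^2}\le\frac1{1-x+x^2}\le1+x+x^2,\tag{5.1}$$

because $e^{-x+x^2}\ge1-x+x^2>0$ and $(1-x+x^2)(1+x+x^2)=1+x^2+x^4$.

Let $M=\|\mathbb X^T\boldsymbol\epsilon\|_\infty/\sqrt n$ and $Q=a^2\|\boldsymbol\epsilon\|_n^2$. By (i), (ii) and (iv), $\mathbf EQ\le8a^2(\rho c_0\log(2p)+\sigma^2)$. Fix a column $j$ and a sign, and put $Z_i=\pm\epsilon_iX_{ij}/\sqrt n$. The $Z_i$ are independent and centered, and $\sum_iZ_i^2\le Q$ by (iii). Hence (5.1) gives

$$\mathbf Ee^{\sum_iZ_i-Q}\le\prod_i\mathbf Ee^{Z_i-Z_i^2}\le\prod_i(1+\mathbf EZ_i^2)\le e^{\mathbf EQ}.$$

Since $M$ is the largest of the $2p$ sums $\sum_iZ_i$, it follows that $\mathbf Ee^{M-Q}\le2p\,e^{\mathbf EQ}$. By Jensen's inequality and $\log(2p)>1/2$,

$$\mathbf EM\le\log(2p)+2\mathbf EQ\le C_1\log(2p).$$

By Markov's inequality, $M\le t^2\log(2p)$ with probability at least $1-C_1/t^2$. On that event,

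$$\|\mathbb X^T\boldsymbol\epsilon\|_\infty/n\le\lambda/16.\tag{5.2}$$

*The oracle bound.* Assume (5.2), and let $\boldsymbol\beta$ have compatible support $S$. Put

$$\boldsymbol h=\hat{\boldsymbol\beta}-\boldsymbol\beta,\qquad\boldsymbol u=\mathbb X\hat{\boldsymbol\beta}-\boldsymbol f_0,\qquad\boldsymbol b=\mathbb X\boldsymbol\beta-\boldsymbol f_0,\qquad r=\lambda\sqrt{|S|}/\phi(S).$$

Compare the criterion (2.1) at $\hat{\boldsymbol\beta}$ and at $(1-\kappa)\hat{\boldsymbol\beta}+\kappa\boldsymbol\beta$. Using convexity of the penalty, dividing by $\kappa$ and letting $\kappa\downarrow0$, we get

$$2\langle\boldsymbol u-\boldsymbol\epsilon,\mathbb X\boldsymbol h\rangle_n\le\lambda(\|\boldsymbol\beta\|_1-\|\hat{\boldsymbol\beta}\|_1)\le\lambda(\|\boldsymbol h_S\|_1-\|\boldsymbol h_{S^c}\|_1).\tag{5.3}$$

By (5.2), $16\langle\boldsymbol\epsilon,\mathbb X\boldsymbol h\rangle_n\le\lambda\|\boldsymbol h\|_1$. Multiplying (5.3) by $8$ and adding $3\lambda\|\boldsymbol h\|_1$ therefore gives

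$$\begin{aligned}16\langle\boldsymbol u,\mathbb X\boldsymbol h\rangle_n+3\lambda\|\boldsymbol h\|_1&\le4\lambda(3\|\boldsymbol h_S\|_1-\|\boldsymbol h_{S^c}\|_1)\\&\le12r\|\mathbb X\boldsymbol h\|_n\le4\|\mathbb X\boldsymbol h\|_n^2+9r^2.\end{aligned}\tag{5.4}$$

The middle inequality holds because (3.3) applies whenever the expression in parentheses is positive. Finally, $\mathbb X\boldsymbol h=\boldsymbol u-\boldsymbol b$, so

$$16\langle\boldsymbol u,\mathbb X\boldsymbol h\rangle_n-4\|\mathbb X\boldsymbol h\|_n^2=4\|\boldsymbol u\|_n^2-6\|\boldsymbol b\|_n^2+2\|2\boldsymbol u-\boldsymbol b\|_n^2.\tag{5.5}$$

Substituting this into (5.4) and dropping the last square proves (3.5). □

### Proof of Theorem 3

Taking $\boldsymbol\beta=\boldsymbol\beta^*$ in (3.5) gives $\|\hat{\boldsymbol\beta}-\boldsymbol\beta^*\|_1\le3\lambda s_*/\phi_*^2$. By (iii), for all $\boldsymbol x\in\mathcal X$,

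$$|\boldsymbol x^T\hat{\boldsymbol\beta}-f_0(\boldsymbol x)|\le\eta:=3a\lambda s_*/\phi_*^2 .$$

The two rules can therefore differ only where $|f_0|\le\eta$. As in the sup-norm comparison of [1] (see also [10]),

$$V(d_0)-V(\hat d_n)=\mathbf E\big[|f_0(\mathbf X)|\,\mathbb I(\hat d_n(\mathbf X)\ne d_0(\mathbf X))\big]\le\eta\,P(|f_0(\mathbf X)|\le\eta)\le C\eta^{1+\alpha}.\qquad\square$$

### Proof of Proposition 1

Let $\theta=\lambda/8$, which tends to zero, and take $n$ so large that $\theta<1$. Let $U$ equal $(\theta-1)/2$ with probability $\theta^\alpha$, and each of $\pm1$ with probability $(1-\theta^\alpha)/2$. Set

$$\mathbf X=(1,U,0,\dots,0)^T,\qquad f_0(\mathbf X)=1+2U,\qquad m=0,$$

and let $W$ be standard normal and independent of $(\mathbf X,A)$. Then (i)–(iv) hold with $a=\sigma=1$ and $\rho=2$. Moreover, $|f_0|$ equals $\theta$ with probability $\theta^\alpha$ and is otherwise at least $1$. So the gMC holds with $C=1$.

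Let $\boldsymbol\Gamma$ be the upper left $2\times2$ block of $\mathbb X^T\mathbb X/n$. By Chebyshev's inequality, it tends to the identity in probability. We may thus work on the event that its smallest eigenvalue is at least $1/2$. On this event $\{1,2\}$ is compatible with $\phi^2=1/2$, while no set containing the index of a zero column is compatible.

The oracle criterion equals $16\lambda^2=o(1)$ at $(1,2,0,\dots,0)^T$. It is larger at every other vector with the same support, and at least $1/2$ at vectors with smaller support. Hence for large $n$ the oracle is the true vector, and (vii) holds because its left side vanishes.

The coordinates of $\hat{\boldsymbol\beta}$ beyond the second are zero. Since $p\to\infty$,

$$\boldsymbol g:=\frac1n\sum_i\epsilon_i(1,U_i)^T=O_P(n^{-1/2})=o_P(\lambda).$$

Consider the vector

$$\begin{pmatrix}1\\2\end{pmatrix}+\boldsymbol\Gamma^{-1}\left(\boldsymbol g-\frac\lambda2\begin{pmatrix}1\\1\end{pmatrix}\right)=\begin{pmatrix}1-\lambda/2\\2-\lambda/2\end{pmatrix}+o_P(\lambda).$$

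With probability tending to one, both entries are positive. The vector then solves the stationarity equations of the strictly convex two-dimensional problem (2.1), so it equals $(\hat\beta_1,\hat\beta_2)^T$.

At $U=(\theta-1)/2$ we have $f_0=\theta>0$, whereas the fitted value is

$$\theta-\frac\lambda4(1+\theta)+o_P(\lambda)=-\frac\lambda8+o_P(\lambda).$$

With probability tending to one, these patients receive the wrong treatment. They have mass $\theta^\alpha$ and each loses $\theta$ in mean outcome, so the value falls by at least $\theta^{1+\alpha}$. □

## References

[1] J.-Y. Audibert and A. B. Tsybakov. Fast learning rates for plug-in classifiers. *The Annals of Statistics*, 35(2):608–633, 2007.

[2] P. C. Bellec, G. Lecué, and A. B. Tsybakov. Towards the study of least squares estimators with convex penalty. arXiv:1701.09120, 2017.

[3] B. Bercu and A. Touati. Exponential inequalities for self-normalized martingales with applications. *The Annals of Applied Probability*, 18(5):1848–1869, 2008.

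[4] P. Bühlmann and S. van de Geer. *Statistics for High-Dimensional Data: Methods, Theory and Applications*. Springer, 2011.

[5] A. S. Dalalyan, M. Hebiri, and J. Lederer. On the prediction performance of the Lasso. *Bernoulli*, 23(1):552–581, 2017.

[6] B. Delyon. Exponential inequalities for sums of weakly dependent variables. *Electronic Journal of Probability*, 14:752–779, 2009.

[7] L. Dümbgen, S. A. van de Geer, M. C. Veraar, and J. A. Wellner. Nemirovski's inequalities revisited. *American Mathematical Monthly*, 117(2):138–160, 2010.

[8] Z. Fang, G. Chen, and Y. Liu. Distribution-first framework for learning risk-sensitive individualized treatment rules. arXiv:2611.16274, 2026.

[9] V. Koltchinskii, K. Lounici, and A. B. Tsybakov. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *The Annals of Statistics*, 39(5):2302–2329, 2011.

[10] A. Luedtke and A. Chambaz. Faster rates for policy learning. arXiv:1704.06431, 2017.

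[11] Z. Qi and Y. Liu. D-learning to estimate optimal individual treatment rules. *Electronic Journal of Statistics*, 12:3601–3638, 2018.

[12] M. Qian and S. A. Murphy. Performance guarantees for individualized treatment rules. *The Annals of Statistics*, 39(2):1180–1210, 2011.

[13] T. Sun and C.-H. Zhang. Scaled sparse linear regression. *Biometrika*, 99(4):879–898, 2012.

[14] L. Tian, A. A. Alizadeh, A. J. Gentles, and R. Tibshirani. A simple method for estimating interactions between a treatment and a large number of covariates. *Journal of the American Statistical Association*, 109(508):1517–1532, 2014.

[15] S. van de Geer. Statistical theory for high-dimensional models. arXiv:1409.8557, 2014.

[16] Y. Zhao, D. Zeng, A. J. Rush, and M. R. Kosorok. Estimating individualized treatment rules using outcome weighted learning. *Journal of the American Statistical Association*, 107(499):1106–1118, 2012.
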